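# Sharpening Weak Supervision For Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision (WS) trains models on the votes of noisy labeling functions of unknown reliability. Vishwakarma, Roberts and Sala analyzed WS for labels in a finite metric space. Their generalization bound uses six assumptions, grows polynomially with the number of labels in use, and rests on a noise rate estimator whose error bound does not vanish. What is the correct bound? We determine it for any fixed number $m\ge3$ of conditionally independent labeling functions. If $\sigma$ is the smallest singular value of their pseudolabel transition matrix, the minimax excess risk from $n$ samples has order
$$\min\{1,\ (\sigma n)^{-1/4}+\sigma^{-1}n^{-1/2}\}.$$
There is no further dependence on the number of labels or the embedding dimension, and of the six assumptions only $\sigma>0$ remains. The key tool is a $\sqrt n$-consistent noise rate estimator that needs no rank condition. With logarithmically many labeling functions, we also remove the last assumption and the need to know the label prior. The noise rate estimator extends to all homogeneous Riemannian manifolds.

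## 1 Introduction

Weak supervision replaces hand labels by the votes of cheap, unreliable sources called labeling functions (LFs). A label model estimates the reliability of each source and turns the votes into pseudolabels, on which an end model is trained [FCS+20]. In *structured prediction* the labels are rankings, graphs, or other points of a metric space. Shin et al. [SLV+22] proposed a noise model for this setting. Vishwakarma, Roberts and Sala [VRS22] proved a generalization guarantee for it, which to our knowledge is still the strongest available.

That guarantee has three limitations. First, its tensor decomposition step leaves an error term that more data does not remove. Second, the number $k$ of labels in use must be at most the embedding dimension, while for rankings or graphs it can be exponentially larger. Third, the end model must satisfy a strong convexity condition.

General tools for noisy labels do not close these gaps. Spectral crowdsourcing methods [ZCZJ16] are consistent, but they need full-rank confusion matrices, and their sample size grows with the number of classes and the inverse of the smallest class probability. Loss correction [NDRT13, vRW18] takes the noise as known. We therefore ask: **what is the exact statistical price of weak supervision in structured prediction?**

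Our starting point is that, in every finite metric space, the probability that two LFs agree increases strictly with the reliability of each. Three agreement rates thus determine three noise rates, even when the confusion matrices are singular.

**Contributions:**

- A $\sqrt n$-consistent noise rate estimator with no rank, support or angle condition (Theorem 1).
- A generalization bound that drops five of the six assumptions of [VRS22, Theorem 2] and all of its factors of $k$ (Theorem 2), with a matching lower bound (Theorem 3). This is our main result.
- A bound that uses none of the six assumptions and no knowledge of the prior, and reaches the clean-label rate with $O(\log n)$ LFs (Theorem 4).
- Noise rate recovery on manifolds beyond constant curvature (Theorem 5).

## 2 Background and Problem Setup

### 2.1 Structured Prediction

Let $(\mathcal Y,d_{\mathcal Y})$ be a finite metric space with at least two points. Write $D=d_{\mathcal Y}^2$, and let $\nu$ be the uniform distribution on $\mathcal Y$. The risk is $R(f)=\mathbb E D(Y,f(X))$, and $f^*$ minimizes it over measurable $f$. We normalize so that, for some maps $\varphi,\psi:\mathcal Y\to\mathbb R^\ell$,
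$$D\le1,\qquad D(y,z)=\langle\varphi(y),\psi(z)\rangle+\varphi_0(y),\qquad \|\varphi\|,\|\psi\|\le1.\tag{1}$$

Every finite metric has this form after rescaling. The proofs in [VRS22] place both components $y^\pm$ of a pseudo-Euclidean embedding in the unit ball. In that case it suffices to divide $D$ by $5$ and take
$$\varphi(y)=(1,\sqrt2y^+,\sqrt2y^-)/\sqrt5,\qquad\psi(z)=(\|z^+\|^2-\|z^-\|^2,-\sqrt2z^+,\sqrt2z^-)/\sqrt5.$$

**Learning with clean labels.** Let $K$ be a kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Throughout, $g^*(x)=\mathbb E[\varphi(Y)\mid X=x]$ lies in $\mathcal H^\ell$ and has norm at most $B$, where $B\ge1$. This is the condition under which [CRR16] prove the clean-label rate $O(n^{-1/4})$, which [VRS22] invoke.

### 2.2 Weak Supervision

We observe $2n$ independent copies of $(X,\Lambda)$, where $\Lambda=(\lambda_1,\dots,\lambda_m)$ is the vector of votes. Half are used for the label model and half for the end model. Given $X$ and $Y=y$, the votes are independent, and $\lambda_a$ has $\nu$-density $p_{\theta_a,y}$, where
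$$p_{s,y}(z)=e^{-sD(y,z)}/Z_y(s),\qquad Z_y(s)=\mathbb E_\nu e^{-sD(y,\cdot)}.\tag{2}$$
The unknown $\theta_a$ lie in a known interval $[\alpha,\tau]\subset(0,\infty)$.

The model in [VRS22] also displays correlation parameters, which their analysis does not estimate. We do not treat these. If they are present, our results apply to the LFs that take part in no correlation.

Let $w$ be the prior of $Y$, with support $\mathcal Y_s$ of size $k$. Put
$$v_y=\operatorname{Var}_\nu D(y,\cdot),\qquad v=\mathbb E v_Y>0.$$
The transition matrix from true labels to posterior draws is
$$\mathbf P_{yy'}=\sum_\Lambda P_\theta(\Lambda\mid y)P_\theta(y'\mid\Lambda)\quad(y,y'\in\mathcal Y_s),\qquad\sigma=\sigma_{\min}(\mathbf P).$$

Using the prior $w$, Theorem 2 of [VRS22] bounds the excess risk by
$$O(n^{-1/4})+\tilde O\Big(\frac1{\beta\sqrt n}\Big[1+\frac{\sqrt k}\sigma+k^{5/2}\Big(1+\frac{\operatorname{cond}(\mathbf P)}\sigma\Big)\varepsilon\Big]\Big).\tag{3}$$
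Here $\beta$ is their strong convexity constant. Their recovery bound $\varepsilon$ is at best $\tilde O(\sqrt{k/n}+\sqrt k/d)$ in embedding dimension $d$. Their proof and discussion also carry an additive term proportional to $\varepsilon$, and the proof's constant in front of $n^{-1/4}$ contains the factor $(\sqrt k/(\beta\sigma))^{1/2}$.

We write $C,c$ for positive constants that depend only on $\alpha,\tau$. We fix $\delta\in(0,1)$ and set $L=\log(4/\delta)$.

## 3 Noise Rate Recovery in Finite Metric Spaces

We consider two settings, each with an effective dimension $N$.

- **(K)** The space is arbitrary and the prior is known, as in [VRS22, Section 4]. Set $N=\min\{k,1/v\}$.
- **(H)** The prior is unknown and the isometry group acts transitively, as for rankings with Kendall distance or graphs with Hamming distance. Set $N=1/v$.

**Roadmap.** We first show that agreement is monotone. Exact agreement is too rare to measure in a large space, so we then smooth it. Finally we solve for $\theta$. The use of three pairwise statistics comes from triplet methods [FCS+20, SLV+22]. Those methods need pairwise moments to factor, whereas we need only monotonicity.

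### 3.1 Monotone Agreement

Inner products of functions on $\mathcal Y$ are taken in $L^2(\nu)$. Given $Y=y$, two LFs with parameters $s,t$ agree with probability $\langle p_{s,y},p_{t,y}\rangle/|\mathcal Y|$.

**Lemma 1.** *For all $y\in\mathcal Y$ and $s,t\in[\alpha,\tau]$,*
$$\alpha e^{-2\tau}v_y\le\partial_s\langle p_{s,y},p_{t,y}\rangle\le\tau e^{3\tau}v_y.$$

We smooth by projection, as is standard for quadratic functionals [Lau96]. A coarse projection suffices, since it only has to preserve monotonicity. We identify a function $S$ on $\mathcal Y^2$ with its integral operator on $L^2(\nu)$.

**Lemma 2.** *In (K) or (H), one can construct a symmetric $S$ with $\mathbb E_{\nu\otimes\nu}S^2\le CN$ such that*
$$G(s,t)=\mathbb E\langle p_{s,Y},Sp_{t,Y}\rangle$$
*is a known function whose two partial derivatives lie in $[cv,Cv]$ on $[\alpha,\tau]^2$.*

### 3.2 The Estimator

**Algorithm 1 (Noise rate recovery).**

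1. Construct $S$ and $G$ as in Lemma 2.
2. For each $a<b$, average $S(\lambda_a,\lambda_b)$ over each of $\lceil16(L+\log m)\rceil$ equal blocks of samples. Let $\hat G_{ab}$ be the median of these averages.
3. Return a minimizer $\hat\theta\in[\alpha,\tau]^m$ of $\max_{a<b}|G(\hat\theta_a,\hat\theta_b)-\hat G_{ab}|$.

**Theorem 1.** *In (K) or (H), with $m\ge3$, with probability at least $1-\delta/2$,*
$$\max_a|\hat\theta_a-\theta_a|\le\epsilon_n:=\frac Cv\sqrt{\frac{N(L+\log m)}n}.$$

The term $\sqrt k/d$ of [VRS22, Theorem 1] is gone, as are their Assumptions 1–3. The factor $1/v$ also occurs there, as the inverse curvature of the log-partition function.

Their recovery theorem does estimate the prior weights under those assumptions, while ours needs (K) or (H). Proposition 2 in Appendix E shows that some such condition is necessary, and that the rate $v^{-3/2}n^{-1/2}$ is optimal for three LFs.

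## 4 Generalization Error in Finite Metric Spaces

### 4.1 Prediction with Pseudolabels

Our pseudolabel is a vector $h(\Lambda)\in\mathbb R^\ell$ whose conditional mean is close to $\varphi(Y)$. This follows the unbiased-loss idea of [NDRT13, vRW18]. Rather than invert an estimated transition matrix, we balance bias against variance directly.

Let $\mathcal W=\{w\}$ in (K), and let $\mathcal W$ be the set of all priors in (H). Define
$$\mathsf b_\theta(h)^2=\max_{w\in\mathcal W}\mathbb E_w\big\|\mathbb E_\theta[h\mid Y]-\varphi(Y)\big\|^2,\qquad\mathsf s_\theta(h)^2=1\vee\max_{w\in\mathcal W}\mathbb E_{\theta,w}\|h\|^2.$$
With $\epsilon=m\epsilon_n\min\{1,e^{2m\tau}\sqrt v\}$, set
$$\mathcal J_\theta(h)=\mathsf b_\theta(h)+\epsilon\,\mathsf s_\theta(h)+\big(\mathsf s_\theta(h)^2L/n\big)^{1/4}.$$

**Algorithm 2 (End model).**

1. Choose $h:\mathcal Y^m\to\mathbb R^\ell$ minimizing $\mathcal J_{\hat\theta}$, and set $\bar V=e\,\mathsf s_{\hat\theta}(h)^2$.
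2. Split the second half of the data into $Q=\lceil32L\rceil$ blocks of size $n'=\lfloor n/Q\rfloor$. On block $j$, compute
$$\hat g_j=\arg\min_{g\in\mathcal H^\ell}\ \frac1{n'}\sum_i\|h(\Lambda_i)-g(x_i)\|^2+\sqrt{\bar V/n'}\,\|g\|_{\mathcal H^\ell}^2.$$
3. Let $\hat g(x)$ minimize $u\mapsto\sum_j\|u-\hat g_j(x)\|$. Predict $\hat f(x)=\arg\min_z\langle\hat g(x),\psi(z)\rangle$.

The regression and the prediction rule are those of [CRR16]. The geometric median boosts confidence, as in [Min15].

### 4.2 Bounding the Generalization Error

Let $V=\min\{\mathsf s_\theta(h)^2:\mathsf b_\theta(h)=0\}$ measure the variance of the best unbiased pseudolabel. The algorithm does not need to know $V$.

**Proposition 1.** *In (K) or (H), suppose $m\ge3$, $V<\infty$ and $m\epsilon_n\le1$. With probability at least $1-\delta$,*
$$R(\hat f)\le R(f^*)+CB\big[(VL/n)^{1/4}+\epsilon\sqrt V\big].$$

In (K), both $V$ and $k/v$ are controlled by $\sigma$. This gives our main theorem.

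**Theorem 2 (Generalization error).** *Take any finite metric space, any known prior, and $m\ge3$. If $\sigma>0$, then with probability at least $1-\delta$,*
$$R(\hat f)\le R(f^*)+CB\Big(\frac L{\sigma n}\Big)^{1/4}+\frac{C^mB}\sigma\Big(\frac Ln\Big)^{1/2}.$$
*When $k=1$, we take $\hat f$ to be the only label in $\mathcal Y_s$.*

**Theorem 3 (Optimality).** *Let $[\alpha,\tau]=[1/10,3]$ and $B=3$. For each $m\ge3$ there is $c_m>0$ such that the following holds for all $n$ and all $0<\sigma_0\le c_m$. For every learner there is an instance with known prior, $k=4$ and $\sigma\ge\sigma_0$ on which, with probability at least $1/7$,*
$$R(\hat f)-R(f^*)\ge c_m\min\Big\{1,\ (\sigma_0n)^{-1/4}+\frac1{\sigma_0\sqrt n}\Big\}.$$

**Implications and Tradeoffs.** Compared with (3), Theorem 2 has no $k$, $d$, $\beta$ or $\operatorname{cond}(\mathbf P)$, and it tends to zero as $n$ grows. Its first term is the clean-label rate with $\sigma n$ samples.

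The second term is the price of not knowing $\theta$, and it is absent when $\theta$ is given. Thus about $1/\sigma$ samples suffice to start learning with known noise rates, while about $1/\sigma^2$ are necessary and sufficient with unknown ones. For large $m$, Proposition 1 gives a second term that is polynomial in $m$.

*Example.* Encode graphs with $q$ possible edges by $y\in\{\pm1\}^q$, with normalized Hamming distance. Then $V\le Cq^4$ and $v\ge1/(4q)$, as shown in Appendix C. By Proposition 1, three LFs and polynomially many samples suffice for every unknown prior, even when $k=2^q$.

### 4.3 Removing the Last Assumption

With more LFs we can drop both $\sigma>0$ and the settings (K) and (H). Project $\varphi$ and $\psi$ onto the span of the differences $\psi(z)-\psi(z')$. This preserves (1) and the bound $B$, and it makes $\Sigma=\operatorname{Cov}_\nu\psi$ nonsingular. Let $\kappa\in(0,1]$ be its smallest eigenvalue.

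**Theorem 4.** *For every finite metric space, every $m$ and every $n\ge2$, there is a learner that knows neither $w$ nor $\theta$ and satisfies, with probability at least $1-\delta$,*
$$R(\hat f)\le R(f^*)+CB\Big(\frac Ln\Big)^{1/4}+\frac C{v\kappa^4}\Big(\frac{\sqrt L\log^2n}{n^{1/3}}+e^{-c\kappa^2m}\Big).$$

Since $2\|\varphi(y)\|\ge\max_zD(y,z)$, we have $v\ge\kappa\operatorname{diam}(\mathcal Y)^4/64$. The bound is therefore uniform over priors, and $O(\kappa^{-2}\log n)$ LFs give the clean-label rate. Proposition 2 shows that order $\log n$ LFs are necessary in the worst case over spaces with $\kappa$ and $v$ bounded below.

Exponentially small bias is known for average effects in analytic panel models [BDPW26]. Superpolynomially small ambiguity is known for parameters of latent variable models [CX26]. Theorem 4 gives a finite-sample prediction guarantee in which every source has its own unknown parameter and the geometry enters polynomially.

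## 5 Manifold-Valued Label Spaces: Noise Recovery

The manifold estimator of [VRS22] uses a law of cosines and is proved for constant curvature. Monotone agreement needs no trigonometry. Here we take the density in (2), and its normalizer, with respect to Riemannian volume.

**Theorem 5.** *Let $\mathcal M$ be a connected homogeneous Riemannian manifold of positive dimension, and let $m\ge3$. There is an estimator such that, for every unknown prior, with probability at least $1-\delta$,*
$$\max_a|\hat\theta_a-\theta_a|\le C_{\mathcal M,\alpha,\tau}\sqrt{(L+\log m)/n}.$$

This covers Grassmannians, positive definite matrices with the affine-invariant metric, and connected Lie groups with left-invariant metrics.

## 6 Conclusion

We found the minimax excess risk of weakly supervised structured prediction in terms of $\sigma$ and $n$, for any fixed number $m\ge3$ of conditionally independent LFs. We also showed that logarithmically many LFs remove the remaining assumption.

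The results are statistical. Like the method of [VRS22], our procedures may enumerate $\mathcal Y^m$. The constants grow exponentially with $\tau$, and with $\tau^2/\alpha$ in Theorem 4. Correlated LFs, efficient algorithms, and sharp generalization rates on manifolds remain open.

## References

- [BDPW26] J. Beyhum, G. Dhaene, C. Pakel, M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.
- [CRR16] C. Ciliberto, A. Rudi, L. Rosasco. A consistent regularization approach for structured prediction. *NeurIPS*, 2016.
- [CX26] C. Cui, G. Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052, 2026.
- [DW23] G. Dhaene, M. Weidner. Approximate functional differencing. arXiv:2301.13736, 2023.
- [FCS+20] D. Fu, M. Chen, F. Sala, S. Hooper, K. Fatahalian, C. Ré. Fast and three-rious: Speeding up weak supervision with triplet methods. *ICML*, 2020.
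- [KL23] V. Koltchinskii, M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.
- [Lau96] B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.*, 1996.
- [LNS99] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- [Min15] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.
- [NDRT13] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.
- [Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- [SLV+22] C. Shin, W. Li, H. Vishwakarma, N. Roberts, F. Sala. Universalizing weak supervision. *ICLR*, 2022.
- [vRW18] B. van Rooyen, R. Williamson. A theory of learning with corrupted labels. *JMLR*, 2018.
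- [VRS22] H. Vishwakarma, N. Roberts, F. Sala. Lifting weak supervision to structured prediction. arXiv:2211.13375, 2022.
- [ZCZJ16] Y. Zhang, X. Chen, D. Zhou, M. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *JMLR*, 2016.

# Appendix

After a glossary, we prove the recovery results, the generalization bounds, the lower bounds, and the manifold result. Excess risks are at most $1$ and parameter errors are at most $\tau$. The upper bounds are therefore trivial when $n$ is smaller than the number of blocks, and we ignore that case.

## A Glossary

| Symbol | Meaning |
|---|---|
| $D$; $\varphi,\psi$ | squared distance; its factors in (1) |
| $\nu$; $w$; $k$ | uniform distribution; label prior; support size of $w$ |
| $p_{s,y}$, $\dot p_{s,y}$ | vote density and its derivative in $s$ |
| $v_y$, $v$ | variance of $D(y,\cdot)$ under $\nu$, and its prior mean |
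| $N$, $\epsilon_n$ | effective dimension and recovery error in Theorem 1 |
| $\sigma$ | smallest singular value of $\mathbf P$ |
| $\mathsf b$, $\mathsf s$ | bias and size of a pseudolabel |
| $\kappa$ | smallest eigenvalue of $\operatorname{Cov}_\nu\psi$ |
| $B$, $L$ | bound on the norm of $g^*$, and $\log(4/\delta)$ |

## B Proofs for Noise Rate Recovery

Let $A_y=\log Z_y$. Then $A_y''(s)$ is the variance of $D(y,\cdot)$ under $p_{s,y}$, and $\dot p_{s,y}=-p_{s,y}(D(y,\cdot)+A_y'(s))$. Since $0\le D\le1$, for $s\ge0$ we have
$$e^{-s}\le p_{s,y}\le e^s,\qquad|\partial_s\log p_{s,y}|\le1.\tag{4}$$
Using $\operatorname{Var}U=\min_t\mathbb E(U-t)^2$, this gives
$$e^{-s}v_y\le A_y''(s)\le e^sv_y,\qquad\|\dot p_{s,y}\|^2\le e^{2s}v_y.\tag{5}$$

**Proof of Lemma 1.** We have $\langle p_{s,y},p_{t,y}\rangle=\exp(A_y(s+t)-A_y(s)-A_y(t))$. This is at least $1$, because $A_y$ is convex and $A_y(0)=0$. It is at most $e^\tau$ by (4). Its derivative in $s$ equals
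$$\langle p_{s,y},p_{t,y}\rangle\int_s^{s+t}A_y''(u)\,du.$$
Now apply (5). ∎

**Proof of Lemma 2.** Put $c_*=\alpha e^{-2\tau}$. By Lemma 1 and symmetry, the derivative bounds follow from
$$\mathbb E|\langle\dot p_{s,Y},(I-S)p_{t,Y}\rangle|\le c_*v/2\qquad(s,t\in[\alpha,\tau]).\tag{6}$$
For an orthogonal projection, $\mathbb E_{\nu\otimes\nu}S^2$ equals the rank. We construct two projections that satisfy (6).

*Rank $Ck$.* Let $u_y=D(y,\cdot)-\mathbb E_\nu D(y,\cdot)$, so that $|u_y|\le1$ and $\|u_y\|^2=v_y$. Let $S$ project onto the span of the powers $u_y^j$ for $y\in\mathcal Y_s$ and $0\le j<q$.

In $p_{t,y}=e^{-tu_y}/\mathbb E_\nu e^{-tu_y}$, the denominator is at least $1$ by Jensen's inequality. Taylor's theorem therefore gives
$$\|(I-S)p_{t,y}\|\le e^\tau\tau^q\sqrt{v_y}/q!.$$
By (5), inequality (6) holds once $e^{2\tau}\tau^q/q!\le c_*/2$. Such a $q$ depends only on $\alpha,\tau$.

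*Rank $C/v$.* In the Hilbert space $\bigoplus_{j\ge0}(\mathbb R^\ell)^{\otimes j}$, define
$$\Psi(z)=\bigoplus_j\frac{\psi(z)^{\otimes j}}{\sqrt{j!}},\qquad a_{s,y}=\frac1{\mathbb E_\nu e^{-s\langle\varphi(y),\psi\rangle}}\bigoplus_j\frac{(-s\varphi(y))^{\otimes j}}{\sqrt{j!}}.$$
Let $Ma=\langle a,\Psi(\cdot)\rangle\in L^2(\nu)$. Then $p_{s,y}=Ma_{s,y}$ and $\|M\|_{\rm HS}^2\le e$. By (1), $\|a_{s,y}\|$ and $\|\partial_sa_{s,y}\|$ are at most some $C_1=C_1(\tau)$.

Let $S$ project onto the left singular vectors of $M$ whose squared singular values exceed $\zeta=c_*v/(2C_1^2)$. Its rank is at most $e/\zeta$. For every $y$,
$$|\langle\dot p_{s,y},(I-S)p_{t,y}\rangle|\le\|(I-S)M\|^2C_1^2\le c_*v/2.\tag{7}$$

In (K), use the projection of smaller rank. In (H), $v_y=v$ for all $y$. Average the second projection's kernel $S(gz,gz')$ over all isometries $g$. This preserves (7) and does not increase $\mathbb E_{\nu\otimes\nu}S^2$. By transitivity, $\langle p_{s,y},Sp_{t,y}\rangle$ no longer depends on $y$, so $G$ is known without $w$. ∎

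**Proof of Theorem 1.** The statistic $S(\lambda_a,\lambda_b)$ has mean $G(\theta_a,\theta_b)$. By (4), its second moment is at most $CN$. By Chebyshev's inequality, each block average is within
$$\zeta=C\sqrt{N(L+\log m)/n}$$
of its mean with probability at least $3/4$. Hoeffding's inequality and a union bound put every $\hat G_{ab}$ within $\zeta$ of $G(\theta_a,\theta_b)$, with probability at least $1-\delta/2$.

On this event, $|G(\hat\theta_a,\hat\theta_b)-G(\theta_a,\theta_b)|\le2\zeta$ for all pairs. Write $\Delta=\hat\theta-\theta$. By the mean value theorem,
$$|g_{ab}\Delta_a+g_{ba}\Delta_b|\le2\zeta\qquad\text{for some }g_{ab},g_{ba}\in[cv,Cv].$$
Among any three coordinates of $\Delta$, two have nonnegative product. Both of these are at most $C\zeta/v$ in absolute value. Pairing the third with either of them bounds it by $C\zeta/v$ as well. ∎

## C Proofs for Generalization Error

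We first analyze the end model. The scale factor $t$ will be needed for Theorem 4.

**Lemma 3.** *Let $h$ be fixed, $\bar V\ge1$ and $t\in[\alpha/\tau,\tau/\alpha]$. Suppose that*
$$\mathbb E\|h\|^2\le\bar V,\qquad\mathbb E\|\mathbb E[h\mid Y]-t\varphi(Y)\|^2\le b^2.$$
*Then, with probability at least $1-\delta/2$, Steps 2–3 of Algorithm 2 give*
$$R(\hat f)-R(f^*)\le Cb+CB(\bar VL/n)^{1/4}.$$

**Proof.** Write $\|\cdot\|_2$ for the $L^2(P_X)$ norm, and set $\mu=\sqrt{\bar V/n'}$ and $\tilde g(x)=\mathbb E[h\mid X=x]$. Conditional independence and Jensen's inequality give $\|\tilde g-tg^*\|_2\le b$.

Let $g_\mu$ minimize $\mathbb E\|h-g(X)\|^2+\mu\|g\|^2_{\mathcal H^\ell}$. Comparing it with $tg^*$ and with $0$ gives
$$\|g_\mu-\tilde g\|_2^2\le b^2+\mu t^2B^2,\qquad\mathbb E\|h-g_\mu(X)\|^2\le\bar V.$$

Let $T=\mathbb E K_X\otimes K_X$, and let $\hat T$ be its empirical version on block $j$. The normal equations give $\hat g_j-g_\mu=(\hat T+\mu)^{-1}\bar\xi$, where $\bar\xi$ averages the independent centered vectors
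$$K_{x_i}\otimes(h(\Lambda_i)-g_\mu(x_i))-\mu g_\mu.$$
We have $\mathbb E\|\bar\xi\|^2\le\mu^2$ and $\mathbb E\|\hat T-T\|_{\rm HS}^2\le1/n'\le\mu^2$. With probability at least $7/8$ both norms are at most $4\mu$. Call such a block good.

On a good block, $T\preceq4(\hat T+\mu)$. Hence $\|\hat g_j-g_\mu\|_2^2\le4\|\bar\xi\|^2/\mu\le64\mu$, and
$$\|\hat g_j-tg^*\|_2\le2b+(tB+8)\sqrt\mu.\tag{8}$$

With probability at least $1-e^{-Q/32}\ge1-\delta/2$, at least $3Q/4$ blocks are good. Compare the median's objective at $\hat g(x)$ and at $tg^*(x)$. The triangle inequality gives
$$(\#\text{good}-\#\text{bad})\,\|\hat g(x)-tg^*(x)\|\le2\sum_{j\text{ good}}\|\hat g_j(x)-tg^*(x)\|.$$
Thus $\|\hat g-tg^*\|_2$ is at most four times the right side of (8). Finally, $\langle\hat g,\psi(\hat f)-\psi(f^*)\rangle\le0$ pointwise, so
$$R(\hat f)-R(f^*)=\mathbb E\langle g^*,\psi(\hat f)-\psi(f^*)\rangle\le\tfrac2t\|\hat g-tg^*\|_2.\qquad∎$$

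**Proof of Proposition 1.** Condition on the first half of the data, within the event of Theorem 1. Let $q_{\theta,y}$ be the $\nu^m$-density of $\Lambda$ given $y$. By (4),
$$|\log(q_{\theta,y}/q_{\hat\theta,y})|\le m\epsilon_n\le1.$$
So for every $h$, the quantities $\mathsf s_\theta^2$ and $\mathsf s_{\hat\theta}^2$ are within a factor $e$, and
$$|\mathsf b_\theta-\mathsf b_{\hat\theta}|\le2m\epsilon_n\min(\mathsf s_\theta,\mathsf s_{\hat\theta}).$$

We also need a bound that improves when $v$ is small. Changing one coordinate at a time and using (4) and (5),
$$\|q_{\theta,y}-q_{\hat\theta,y}\|_{L^2(\nu^m)}\le m\epsilon_ne^{m\tau}\sqrt{v_y}.$$
By (4), $\|h\|_{L^2(\nu^m)}\le e^{m\tau}\min(\mathsf s_\theta,\mathsf s_{\hat\theta})$. Apply Cauchy–Schwarz for each $y$ and combine with the previous bound:
$$|\mathsf b_\theta-\mathsf b_{\hat\theta}|\le2\epsilon\min(\mathsf s_\theta,\mathsf s_{\hat\theta}).$$
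Therefore $\mathcal J_\theta$ and $\mathcal J_{\hat\theta}$ are within a factor $4$.

Let $h$ be the algorithm's choice, and let $h^*$ attain $V$. Lemma 3 with $t=1$ bounds the excess risk by $CB\mathcal J_{\hat\theta}(h)$. To finish, note that
$$\mathcal J_{\hat\theta}(h)\le\mathcal J_{\hat\theta}(h^*)\le4\mathcal J_\theta(h^*)=4\big[\epsilon\sqrt V+(VL/n)^{1/4}\big].\qquad∎$$

**Lemma 4.** *In (K), if $\sigma>0$, then $V\le1/\sigma$ and $(k-1)\sigma\le C^mv$.*

**Proof.** On $L^2(w)$ we have
$$\langle f,\mathbf Pg\rangle=\mathbb E\big[\mathbb E[f(Y)\mid\Lambda]\,\mathbb E[g(Y)\mid\Lambda]\big].\tag{9}$$
So $\mathbf P$ is self-adjoint and positive semidefinite on this space. Every eigenvalue of a matrix has modulus at least its smallest singular value. Hence all eigenvalues of $\mathbf P$ are at least $\sigma$. One of them equals $1$.

Take $h(\Lambda)=\mathbb E[(\mathbf P^{-1}\varphi)(Y)\mid\Lambda]$. Then $\mathbb E[h\mid Y]=\varphi(Y)$. By (9), $\mathbb E\|h\|^2=\langle\varphi,\mathbf P^{-1}\varphi\rangle\le1/\sigma$. This proves the first claim.

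For the second, write $q_y=q_{\theta,y}$ and $q=\sum_yw_yq_y\ge e^{-m\tau}$. Then
$$(k-1)\sigma\le\operatorname{tr}\mathbf P-1=\sum_yw_y\mathbb E_{\nu^m}\frac{(q_y-q)^2}q\le e^{m\tau}\sum_yw_y\|q_y-1\|^2.$$
The last step uses that the mean $q$ minimizes the weighted squared distance to the $q_y$. By (5), $\log\|p_{s,y}\|^2=A_y(2s)-2A_y(s)\le Cv_y$. Thus $\|q_y-1\|^2\le e^{Cmv_y}-1\le e^{Cm}v_y$. ∎

**Proof of Theorem 2.** If $k=1$, the excess risk is zero. Otherwise Lemma 4 gives $k/v\le C^m/\sigma$. Since $N\le k$,
$$m\epsilon_n\le C^m\sigma^{-1}\sqrt{L/n}.$$
The claimed bound is therefore trivial if $m\epsilon_n>1$. In the remaining case, apply Proposition 1 with $V\le1/\sigma$ and
$$\epsilon\sqrt V\le C^m\sqrt{\frac{kL}{vn\sigma}}\le\frac{C^m}\sigma\sqrt{\frac Ln},$$
where $C$ may increase from one expression to the next. ∎

**The graph example.** Let $u(y)=(1,y/\sqrt q)/\sqrt2$, so that $d_{\mathcal Y}(y,z)=\langle u(y),u(-z)\rangle$. Take $\varphi(y)=u(y)^{\otimes2}$ and $\psi(z)=u(-z)^{\otimes2}$.

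Under $\nu$, the distance $d=d_{\mathcal Y}(y,\cdot)$ is symmetric about $1/2$. Hence $\operatorname{Cov}_\nu(d,d^2)=\operatorname{Var}_\nu d=1/(4q)$, and Cauchy–Schwarz gives $v\ge1/(4q)$.

By symmetry, $\mathbb E[\lambda_a\mid y]=r(\theta_a)y$, where $r(s)=1-2\mathbb E_sd$ and $r(0)=0$. With $d'$ an independent copy of $d$, (4) gives
$$r'(s)=\mathbb E_s[(d-d')^2(d+d')]\ge e^{-2\tau}/(2q).$$
So $h=u(\lambda_1/r(\theta_1))\otimes u(\lambda_2/r(\theta_2))$ is unbiased, and $\|h\|^2\le Cq^4$.

## D Proof for Unknown Priors

We build nearly unbiased estimators of analytic functions of the label. We use them to recover $\theta$ up to a common scale. By Lemma 3, that scale does not affect prediction.

**An analytic extension.** Set
$$\gamma=\kappa^{-1/2},\quad T(z)=-\Sigma^{-1/2}\psi(z),\quad\eta_y=\Sigma^{1/2}\varphi(y),\quad\Omega=\{\eta\in\mathbb R^\ell:\|\Sigma^{-1/2}\eta\|\le\tau/\alpha\}.$$
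Then $\|T\|\le\gamma$, $\operatorname{Cov}_\nu T=I$ and $\|\eta_y\|^2=v_y$.

Let $A(\xi)=\log\mathbb E_\nu e^{\xi^\top T}$ and $H=\nabla^2A$. For $\eta\in\Omega$, let $P_{\theta,\eta}$ make the votes independent with densities $e^{\theta_a\eta^\top T-A(\theta_a\eta)}$. At $\eta=\eta_y$ this is model (2).

For $\xi\in\tau\Omega$ we have $|\xi^\top T|\le\tau^2/\alpha$, so $cI\preceq H(\xi)\preceq CI$. Moreover, $\nabla A$ extends holomorphically to $\xi+\zeta$ for complex $\|\zeta\|\le c/\gamma$, and
$$\|H(\xi+\zeta)-H(\xi)\|\le C\gamma\|\zeta\|.\tag{10}$$
To see this, put $\bar T=T-\nabla A(\xi)$ and $\omega=e^{\zeta^\top\bar T}/\mathbb E_\xi e^{\zeta^\top\bar T}$. The denominator is nonzero, and $|\omega-1|\le C\gamma\|\zeta\|$. Now apply Cauchy–Schwarz to
$$H(\xi+\zeta)-H(\xi)=\mathbb E_\xi[(\omega-1)\bar T\bar T^\top]-\mathbb E_\xi[(\omega-1)\bar T]\,\mathbb E_\xi[(\omega-1)\bar T]^\top.$$

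Fix $\rho=c_0/\gamma$, with $c_0=c_0(\alpha,\tau)$ small. Let $U$ be the open complex $6\rho$-neighborhood of $\Omega$. Let $\mathcal O$ be the space of bounded holomorphic functions on $U$, with the supremum norm.

The next lemma adapts Taylor expansion with sample splitting [KL23] to sources with different distributions. We use the inequality of [Pin94]: independent centered vectors $\xi_1,\dots,\xi_q$ in a Hilbert space, each of norm at most $a$, satisfy
$$\Pr\Big(\Big\|\sum_i\xi_i\Big\|\ge t\Big)\le2e^{-t^2/(2qa^2)}.\tag{11}$$

**Lemma 5.** *For a suitable $C_1(\alpha,\tau)$ and any integer $J\ge1$, let $m_J=\lceil C_1\gamma^4\rceil J$. From $m_J$ votes and a vector $\theta\in[\alpha,\tau]^{m_J}$, one can construct a functional $\mathcal L$ on $\mathcal O$ that is a finite real combination of derivatives at a point of $\Omega$. It always satisfies $\mathcal L1=1$ and $\|\mathcal L\|\le2^J$. Under $P_{\theta,\eta}$, for every $\eta\in\Omega$ and $F\in\mathcal O$,*
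$$\mathbb E\|\mathcal L\|^2\le10,\qquad|\mathbb E\mathcal LF-F(\eta)|\le C\,32^{-J}\|F\|.$$

**Proof.** Split the votes into a pilot group of size at least $m_J/2$ and $J$ batches, each of size at least $C_1\gamma^4/4$.

*Pilot.* Let $\eta_0$ maximize the pilot log-likelihood over $\Omega$. This function is $cm_J$-strongly concave. So $u=\eta-\eta_0$ has norm at most $C/m_J$ times the norm of the score at $\eta$. The score is a sum of centered vectors of norm at most $2\tau\gamma$. For large $C_1$, (11) gives
$$\Pr(\|u\|>\rho/256)\le2\cdot64^{-J}.\tag{12}$$

*Batches.* Let $W_j$ be the average over batch $j$ of
$$(\theta_aH(\theta_a\eta_0))^{-1}\big(T(\lambda_a)-\nabla A(\theta_a\eta_0)\big).$$
Given the pilot, the $W_j$ are independent, with means $M_j(u)=(I+\Gamma_j(u))u$. Here $\Gamma_j(u)$ is the batch average of
$$H(\theta_a\eta_0)^{-1}\int_0^1\big[H(\theta_a(\eta_0+su))-H(\theta_a\eta_0)\big]ds.$$
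By (10), for small $c_0$, $\|\Gamma_j\|\le1/4$ on the complex ball of radius $6\rho$. If $\|u\|\le\rho/256$ and $C_1$ is large, integrating (11) gives $(\mathbb E\|W_j\|^6)^{1/6}\le\rho/64$.

*Expansion.* For a power series $F(u)=\sum_qF_q[u,\dots,u]$ with symmetric multilinear coefficients, put $|F|=\sum_q\|F_q\|\rho^q$. This norm is submultiplicative. If $\|F(u)\|\le M$ for $\|u\|<6\rho$, then Cauchy's estimate and polarization give $\|F_q\|\le M(e/(6\rho))^q$, so $|F|\le2M$. In particular $|\Gamma_j|\le1/2$ and $|(I+\Gamma_j)^{-1}|\le2$.

Write $F^\flat(u)=\sum_{q\ge1}F_q[u,\dots,u,\cdot]$. Then $F(u)=F(0)+F^\flat(u)u$ and $|F^\flat|\le|F|/\rho$. For $F\in\mathcal O$, define
$$F^{(0)}(u)=F(\eta_0+u),\qquad F^{(j)}=(F^{(j-1)})^\flat(I+\Gamma_j)^{-1}.$$
The values of $F^{(j)}$ are $j$-linear forms, and $|F^{(j)}|\le2\|F\|(2/\rho)^j$. By construction, $F^{(j-1)}(u)=F^{(j-1)}(0)+F^{(j)}(u)[M_j(u)]$. Iterating this for $\|u\|\le\rho$ gives
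$$F(\eta)=\sum_{j=0}^{J-1}F^{(j)}(0)[M_j,\dots,M_1]+F^{(J)}(u)[M_J,\dots,M_1].\tag{13}$$

*Estimator.* Set
$$\tilde{\mathcal L}F=\sum_{j=0}^{J-1}F^{(j)}(0)[W_j,\dots,W_1],\qquad\Xi=2\sum_{j=0}^{J-1}\prod_{i=1}^j\frac{2\|W_i\|}\rho.$$
Then $\|\tilde{\mathcal L}\|\le\Xi$. Take $\mathcal L=\tilde{\mathcal L}$ if $\Xi\le2^J$, and $\mathcal LF=F(\eta_0)$ otherwise. In both cases $\mathcal L1=1$ and $\|\mathcal L\|\le\min(\Xi,2^J)$.

Condition on a pilot with $\|u\|\le\rho/256$. Independence gives $(\mathbb E\Xi^6)^{1/6}\le3$. By (13), the bias of $\tilde{\mathcal L}F$ is at most $2\cdot32^{-J}\|F\|$. Truncation changes the mean by at most
$$2\|F\|\,\mathbb E[\Xi\,1_{\Xi>2^J}]\le2\cdot3^6\cdot32^{-J}\|F\|.$$
The event in (12) contributes at most $C32^{-J}\|F\|$ to the bias and at most $1$ to the second moment. ∎

We next construct approximate moment conditions, in the sense of [DW23], that detect ratios of noise rates. Let $m'=2m_J+2$.

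**Lemma 6.** *For $\theta,\theta'\in[\alpha,\tau]^{m'}$ and $a\ne b$, there is a real statistic $\Phi=\Phi_{\theta,\theta',a,b}(\Lambda)$ with $|\Phi|\le C\gamma4^J$ such that, for every $\eta^*\in\Omega$,*
$$|\mathbb E_{\theta',\eta^*}\Phi|\le C\gamma16^{-J},\qquad\Big|\mathbb E_{\theta,\eta^*}\Phi-\Big(\frac{\theta_a}{\theta'_a}-\frac{\theta_b}{\theta'_b}\Big)\|\eta^*\|^2\Big|\le C\gamma16^{-J}.$$

**Proof.** For $i\in\{a,b\}$ and $\eta,\eta'\in U$, let $S_i=\int_0^1H(s\theta_i\eta+(1-s)\theta_i'\eta')\,ds$. Then
$$\nabla A(\theta_i\eta)-\nabla A(\theta_i'\eta')=S_i(\theta_i\eta-\theta_i'\eta').\tag{14}$$
By (10), $S_i$ is within $Cc_0$ of a real matrix that dominates $cI$. So $\|S_i^{-1}\|\le C$ for small $c_0$. The function
$$F_i(\eta,\eta')=\frac1{\theta_i'}\,\eta^\top S_i^{-1}\big(T(\lambda_i)-\nabla A(\theta_i'\eta')\big)$$
is therefore holomorphic and bounded by $C\gamma$ on $U\times U$.

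Split the other votes into two groups of size $m_J$. From the first group and $\theta$, build $\mathcal L$, acting on the variable $\eta$. From the second group and $\theta'$, build $\mathcal L'$, acting on $\eta'$. Define $\Phi=\mathcal L\mathcal L'(F_a-F_b)$. The two functionals commute, and $|\Phi|\le C\gamma4^J$.

By independence, in computing $\mathbb E\Phi$ we may replace $F_i$ by its mean $\bar F_i$ over $\lambda_i$.

Under $P_{\theta',\eta^*}$, we have $\bar F_i(\eta,\eta^*)=0$ for all $\eta$. Condition on $\mathcal L$ and apply Lemma 5 to $\mathcal L'$. The error is at most $C\gamma2^J32^{-J}$.

Under $P_{\theta,\eta^*}$, (14) gives
$$\bar F_i(\eta^*,\eta')=(\theta_i/\theta_i')\|\eta^*\|^2-\eta^{*\top}\eta'.$$
So $(\bar F_a-\bar F_b)(\eta^*,\cdot)$ is the constant in the statement. Condition on $\mathcal L'$, apply Lemma 5 to $\mathcal L$, and use $\mathcal L'1=1$. ∎

**Proof of Theorem 4.** Take the largest $J\le\lceil\frac1{12}\log_2n\rceil$ with $m'\le m$, and keep only $m'$ LFs. If no $J\ge1$ qualifies, then $\kappa^2m\le C$ and the bound is trivial.

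Let $\Theta$ be a grid of mesh at most $1/n$ in $[\alpha,\tau]^{m'}$, with at most $(Cn)^{m'}$ points. Write $\hat{\mathbb E}$ for the average over the first $n$ samples, and choose
$$\hat\theta\in\arg\min_{\theta'\in\Theta}\ \max_{\vartheta\in\Theta,\,a\ne b}|\hat{\mathbb E}\Phi_{\vartheta,\theta',a,b}|.$$

Let $\theta^\circ\in\Theta$ be nearest to the true $\theta$. By (4), their vote distributions differ in total variation by at most $\min(1,m'/n)\le\sqrt{m'/n}$. Apply Hoeffding's inequality and a union bound. With probability at least $1-\delta/2$, every sample average is within $C\gamma4^J\sqrt{(m'\log n+L)/n}$ of its mean under $(\theta^\circ,w)$. Set
$$\zeta=C\gamma\Big(16^{-J}+4^J\sqrt{(m'\log n+L)/n}\Big).$$

By the first bound of Lemma 6, the objective is at most $\zeta$ at $\theta^\circ$, and hence at $\hat\theta$. Use the second bound with $\vartheta=\theta^\circ$, and recall that $\mathbb E\|\eta_Y\|^2=v$. This gives
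$$v\,|\theta_a^\circ/\hat\theta_a-\theta_1^\circ/\hat\theta_1|\le2\zeta.$$
Thus $|\theta_a-t\hat\theta_a|\le C\zeta/v$ for all $a$, where $t=\theta_1^\circ/\hat\theta_1\in[\alpha/\tau,\tau/\alpha]$.

By (4), the log-likelihood ratio between $P_{\theta,\eta_y}$ and $P_{\hat\theta,t\eta_y}$ is at most $\epsilon'=Cm'\zeta/v$ in absolute value. Our choice of $J$ gives $4^J\le4n^{1/6}$. It also gives either $16^{-J}\le n^{-1/3}$ or $J\ge c\kappa^2m$. Since $m'\le C\kappa^{-2}J$,
$$\epsilon'\le\frac C{v\kappa^4}\Big(\frac{\sqrt L\log^2n}{n^{1/3}}+e^{-c\kappa^2m}\Big).$$
We may assume $\epsilon'\le1$, since otherwise the theorem is trivial.

Build $\mathcal L$ from $m_J$ votes using $\hat\theta$. Let $h$ be $\mathcal L$ applied coordinatewise to $\eta\mapsto\Sigma^{-1/2}\eta$. This map is bounded by $C$ on $U$, and it equals $t\varphi(y)$ at $t\eta_y\in\Omega$. Apply Lemma 5 to its inner products with unit vectors, and then change measure. Under the true law,
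$$\mathbb E\|h\|^2\le C,\qquad\|\mathbb E[h\mid y]-t\varphi(y)\|\le C(32^{-J}+\epsilon')\le C\epsilon'.$$
Lemma 3 with $\bar V=C$ completes the proof. ∎

## E Proofs of the Lower Bounds

Throughout, $[\alpha,\tau]=[1/10,3]$. Inputs are $x=(s,j)\in\{\pm1\}\times\mathbb N$, with kernel $K=(1_{s=s'}+1_{x=x'})/2$. A function $g_1(s)+g_2(x)$ has squared norm at most
$$2\sum_s\|g_1(s)\|^2+2\sum_x\|g_2(x)\|^2.$$
This shows that $B=3$ is valid in every construction below. Unless stated otherwise, $X$ is uniform on $\{\pm1\}\times\{1\}$.

We use Le Cam's bound: if two laws are within total variation $1/2$, every test errs with average probability at least $1/4$.

**Proof of Theorem 3.** *The space.* Take four unit vectors $\iota_1,\dots,\iota_4$ with $\langle\iota_1,\iota_2\rangle=\langle\iota_3,\iota_4\rangle=1/2$ and all other pairs orthogonal. They form $\mathcal Y_s$, and the prior is uniform. Define $D(y,z)=1-\langle y,z\rangle=\|y-z\|^2/2$, with $\varphi(y)=-y$ and $\psi(z)=z$.

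Write $u=e^{-\theta/2}$ and $\mathcal Z(\theta)=1+u+2u^2$. For $0<\Delta\le1/100$, set
$$\theta^0=1/10,\qquad\theta^1=\theta^0+\Delta,\qquad D_0=\Delta^{-1}\log\big(\mathcal Z(\theta^0)/\mathcal Z(\theta^1)\big).$$
Since $(\log\mathcal Z)'(0)=-5/8$ and $0\le(\log\mathcal Z)''\le1/4$, we have $0.5975\le D_0\le0.625$.

The centroid $\bar\iota$ satisfies $\langle\bar\iota,\iota_j\rangle=\|\bar\iota\|^2=3/8$. Let $t=8(1-D_0)/3$, and add $r$ background points $t\bar\iota+\sqrt{1-3t^2/8}\,o_i$, using new orthonormal directions $o_i$. Each is a unit vector at squared distance $D_0$ from every point of $\mathcal Y_s$. Condition (1) holds.

Give all LFs the same parameter, either $\theta^0$ or $\theta^1$. Call a vote a *hit* if it lies in $\mathcal Y_s$. Other votes are uniform on the background. Hits occur independently of $(X,Y)$ and of each other, with probability
$$\pi=\frac{\mathcal Z(\theta)}{\mathcal Z(\theta)+re^{-\theta D_0}}\asymp\frac1r.$$
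By the choice of $D_0$, this probability is the same for both parameters.

Given a hit, the vote follows a symmetric stochastic $4\times4$ matrix. Its nonconstant eigenvectors and eigenvalues are:

- $e_1=(1,1,-1,-1)$, with eigenvalue $\mu_1=(1-u)(1+2u)/\mathcal Z$;
- $e_2=(0,0,1,-1)$ and $e_3=(1,-1,0,0)$, with eigenvalue $\mu_2=(1-u)/\mathcal Z$.

The prior is uniform, so $\mathbf P$ is symmetric. Conditioning on $\lambda_1$ alone in (9) shows that $\sigma\ge\pi\mu_2^2$. For small $\sigma_0$ we can thus choose $r$ so that $\sigma\ge\sigma_0$ and $\pi\le C\sigma_0$.

*The term $1/(\sigma_0\sqrt n)$.* Let $\bar\theta=(\theta^0+\theta^1)/2$. Under hypothesis $i\in\{0,1\}$, the parameter is $\theta^i$ and the law of $Y$ given $s$ is
$$\tfrac14\mathbf 1+s(a_ie_1+b_ie_2),\qquad a_i=\frac{\mu_1(\bar\theta)}{30\,\mu_1(\theta^i)},\qquad b_i=\frac{\mu_2(\bar\theta)}{5\,\mu_2(\theta^i)}.$$
For small $\Delta$ these are probability vectors, and they average to the uniform prior.

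Given $s$, a single hit has exactly the same law under both hypotheses. So only samples with two or more hits carry information, and these have probability at most $m^2\pi^2$. Given $s$ and the set of LFs that hit, the probabilities of the hit values are bounded below by a constant depending on $m$. They differ between hypotheses by $O_m(\Delta)$.

The Kullback–Leibler divergence of the whole sample is therefore $O_m(n\pi^2\Delta^2)$. Take $\Delta=c_m\min\{1,1/(\sigma_0\sqrt n)\}$ with $c_m$ small. By Pinsker's inequality, the total variation is at most $1/2$.

At $s=1$, the conditional risks of the four labels are
$$\tfrac58\mathbf 1-\tfrac12(3a_i,\ 3a_i,\ b_i-3a_i,\ -b_i-3a_i).$$
The first three tend to $0.575<D_0$ as $\Delta\to0$. Also,
$$\frac{b_i}{6a_i}=\frac{1+2e^{-\theta^i/2}}{1+2e^{-\bar\theta/2}}.$$
So for small $\Delta$ the optimal prediction is $\iota_3$ under hypothesis $0$, and $\iota_1$ or $\iota_2$ under hypothesis $1$. Any other prediction costs at least $c\Delta$ more. Le Cam's bound gives excess risk at least $c\Delta$ with probability at least $1/4$ under one hypothesis.

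*The term $(\sigma_0n)^{-1/4}$.* We use Assouad's argument, with $\Delta=1/100$ and parameter $\theta^0$. Let $X$ be uniform on $\{\pm1\}\times[M]$, and let $b=1/(16\sqrt M)$. For $\omega\in\{\pm1\}^M$, let the law of $Y$ given $(s,j)$ be
$$\tfrac14\mathbf 1+s(e_1/8+\omega_jb\,e_3).$$
At $(1,j)$, the optimal prediction is $\iota_1$ or $\iota_2$ according to $\omega_j$. Any other prediction costs at least $b$ more.

Flipping $\omega_j$ affects only samples with index $j$ and at least one hit. For these, data processing bounds the divergence by that of the clean label, which is $O(b^2)$. The total divergence is thus $O(n\min\{1,m\pi\}/M^2)$. Choose $M=\lceil C\sqrt{n\min\{1,m\pi\}}\rceil$, so that the total variation is at most $1/2$.

For uniform $\omega$, the expected fraction of points $(1,j)$ that are predicted wrongly is at least $1/4$. This fraction is therefore at least $1/8$ with probability at least $1/7$. The same holds for some fixed $\omega$, and the excess risk is then at least
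$$b/16\ge c\min\{1,(n\min\{1,m\pi\})^{-1/4}\}.\tag{15}$$
The larger of the two lower bounds proves the theorem. ∎

**Proposition 2.** *In each case below, for every $n$ and every estimator, there is an instance on which the stated error occurs with probability at least $1/7$.*

1. *For $m=3$, the discrete metric on $r\ge2$ points, and the uniform prior, the error in $\theta_1$ is at least $c\min\{1,v^{-3/2}n^{-1/2}\}$.*
2. *For any $m$, with an unknown prior and $v\ge c$, the error in $\theta_1$ is at least $1/2$.*
3. *For any $m$, with known $w$ and $\theta$ and with $\kappa,v\ge c$, the excess risk is at least $c(n^{-1/4}+e^{-Cm})$.*

**Proof.** (1) Here $v=(r-1)/r^2$ and $p_{s,y}=1+a(s)\chi_y$, where
$$\chi_y(z)=r1_{z=y}-1,\qquad a(s)=\frac{e^s-1}{r+e^s-1}.$$
Both $a$ and $a'$ are $O(1/r)$. Moreover,
$$\mathbb E\chi_Y=0,\qquad\|\mathbb E\chi_Y^{\otimes2}\|\le\sqrt r,\qquad\|\mathbb E\chi_Y^{\otimes3}\|\le r.$$
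Changing $\theta_1$ by $\Delta$ thus changes the joint density by $O(\Delta r^{-3/2})$ in $L^2(\nu^3)$. The density is at least $e^{-3\tau}$, so the sample divergence is $O(n\Delta^2/r^3)$. Apply Le Cam's bound with $\Delta=c\min\{1,r^{3/2}/\sqrt n\}$.

(2) Let $\mathcal Y\subset[-1/2,1/2]$ consist of $1/4$, $1/8$, and a cluster of $M$ points within $1/M$ of each of $\pm1/2$. Compare $Y\equiv1/4$, $\theta_a\equiv1$ with $Y\equiv1/8$, $\theta_a\equiv2$.

As $M\to\infty$, up to vanishing total variation, a vote picks a cluster with odds $e^{2\theta y}$ and is uniform within it. These odds are equal in the two cases, and $v\to y^2\ge1/64$. Take $M$ large and apply Le Cam's bound.

(3) The term $n^{-1/4}$ follows from (15) on the fixed space with $r=1$. For the other term we match moments, as in [LNS99].

Set $\theta_a=\theta=\log16$ and $q=2m+1$. For $0\le j\le q$, let
$$t_j=\frac14+\frac j{2q},\qquad y_j=\frac1\theta\log\frac{t_j}{1-t_j}\in\Big(-\frac12,\frac12\Big).$$
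For $i\in\{0,1\}$, let $w_i$ put mass $2^{1-q}\binom qj$ on each $y_j$ with $j\equiv i\pmod2$. Let $\bar y_i$ be its mean.

A $q$th finite difference annihilates polynomials of degree less than $q$. So $w_0$ and $w_1$ agree on polynomials in $t_j$ of degree at most $2m$. Since $q$ is odd, the $q$th derivative of $\log(t/(1-t))$ is
$$(q-1)!\,\big(t^{-q}+(1-t)^{-q}\big)\ge(q-1)!\,2^{q+1}.$$
The mean value theorem for finite differences then gives $|\bar y_0-\bar y_1|\ge(2e)^{-q}/q$.

Let $\mathcal Y\subset[-1/2,1/2]$ consist of the $y_j$, the two means, and clusters of $M$ points within $1/M$ of each of $-1/2$, $0$ and $1/2$. Use $\varphi(y)=(1,-2y)/\sqrt2$ and $\psi(z)=\sqrt2(z^2,z)$. As $M\to\infty$, $\Sigma\to\operatorname{diag}(1/36,1/3)$, so eventually $\kappa,v\ge1/80$.

Up to vanishing total variation, a vote given $y_j$ picks a cluster with weights $e^{-\theta y_j}:2:e^{\theta y_j}$ and is uniform within it. These weights form the $\operatorname{Binomial}(2,t_j)$ law. The limiting law of $m$ votes is thus a polynomial in $t_j$ of degree at most $2m$, and it is the same under $w_0$ and $w_1$.

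Assign $w_0,w_1$ to $s=\pm1$ in the two possible ways. The prior is the same, and for large $M$ the sample laws are within total variation $1/2$. Predicting $z$ under $w_i$ has conditional excess risk $(z-\bar y_i)^2$. Le Cam's bound gives excess risk at least $|\bar y_0-\bar y_1|^2/8\ge e^{-Cm}$. ∎

## F Proof for Continuous Label Spaces

**Proof of Theorem 5.** A homogeneous manifold is complete and has bounded curvature, so its volume growth is at most exponential. Hence $Z(s)=\int e^{-sD(y,\cdot)}\,d\mathrm{vol}$ is finite and smooth for $s>0$, and it does not depend on $y$. The map $s\mapsto p_{s,y}$ is continuously differentiable in $L^2(\mathrm{vol})$.

Since $D(y,\cdot)$ is not constant, $(\log Z)''>0$. The identity in the proof of Lemma 1 shows that $\langle\dot p_{s,y},p_{t,y}\rangle$ lies between two positive constants on $[\alpha,\tau]^2$.

Let $S_\varepsilon(z,z')=1_{d_{\mathcal M}(z,z')\le\varepsilon}/\mathrm{vol}(B_\varepsilon)$, where $B_\varepsilon$ is any ball of radius $\varepsilon$. This kernel is bounded, symmetric and invariant under isometries. Its operator is an $L^2$ contraction.

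As $\varepsilon\to0$, the operator converges to the identity on continuous compactly supported functions. It therefore converges uniformly on compact subsets of $L^2$, including $\{p_{t,y}:t\in[\alpha,\tau]\}$.

For a small fixed $\varepsilon$, the function $G(s,t)=\langle p_{s,y},S_\varepsilon p_{t,y}\rangle$ thus has both partial derivatives between positive constants. By invariance it does not depend on $y$. Run Algorithm 1 with $S_\varepsilon$. The proof of Theorem 1 applies, with the variance bound supplied by the boundedness of $S_\varepsilon$. ∎
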